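\documentclass{amsart}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\nint}[1]{[\![#1]\!]}

\begin{document}
\title[The Chv\'atal-Janson Conjecture for Urns]{On the Chv\'atal-Janson Conjecture for Sampling without Replacement and P\'olya Urns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The probability that a binomial random variable with parameters $n$ and $m/n$ is at most its mean $m$ is known to be smallest at the integer $m$ nearest to $2n/3$. We extend this theorem to $n\geq2$ draws from an urn with $N$ balls, $K$ of them white, to which $s\geq-1$ balls of the drawn colour are added at each step. Let $|s|n<N$ and let $K$ range over the values for which the mean number of white draws is an integer. We prove that the probability of not exceeding the mean decreases strictly for $K\leq(2N+sn)/3$ and increases strictly for $K\geq(2N+sn)/3$. For $-1/2<sn/N<1$ we also find the second-order term of the turning point, with an explicit error bound. This term shows that the nearest integer rule can fail in sampling without replacement.
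\end{abstract}

\maketitle

\section{Introduction}

Let $B(n,m/n)$ be a binomial random variable with integer mean $m$, and let $\nint{x}=\lceil x-1/2\rceil$ be the integer nearest to $x$. Va\v{s}ek Chv\'atal conjectured that $P(B(n,m/n)\leq m)$ is minimized by $m=\nint{2n/3}$. Probabilities of this kind are used in learning theory and in the analysis of algorithms (see Greenberg and Mohri, 2014, Doerr, 2018, Wiklund, 2023). The conjecture was proved for large $n$ by Janson (2021), and for every $n$ by Barabesi, Pratelli and Rigo (2023) and by Sun (2021), in the following form.

\begin{thm}\label{old}
Let $n\geq2$. When $m$ is replaced by $m+1$, the probability $P(B(n,m/n)\leq m)$ decreases if $m+\frac12<2n/3$ and increases otherwise.
\end{thm}

Later papers treat the infimum of $P(X\leq E(X))$ over other families, such as the Poisson and negative binomial laws (Li, Xu and Hu, 2023, Guo, Tao and Hu, 2024), or a two-sided binomial probability (Guo, Hu and Wang, 2025). For a sample of size $n$ drawn without replacement from $N\geq8n$ balls, Ai and Pelekis (2026) prove the sharp bound $P(X\geq E(X))\geq n/N$, which is attained at a non-integer mean. We know of no earlier version of Theorem \ref{old} for dependent draws.

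Here we obtain such a version for the scheme of Eggenberger and P\'olya (1923). An urn holds $N$ balls, of which $K$ are white. Each drawn ball is returned together with $s$ further balls of its colour, where $s=-1$ means that it is not returned. The number $X$ of white balls in $n$ draws is hypergeometric for $s=-1$, binomial for $s=0$ and beta-binomial for $s\geq1$. We call $K$ \emph{admissible} if $E(X)=nK/N$ is an integer $m$. In this case, with $\theta=sn/N$, the probability $P(X\leq E(X))$ equals
\begin{equation}\label{q}
q_m=\sum_{k=0}^m\binom nk\frac{\prod_{j=0}^{k-1}(m+j\theta)\prod_{j=0}^{n-k-1}(n-m+j\theta)}{\prod_{j=0}^{n-1}(n+j\theta)}.
\end{equation}
We take \eqref{q} as the definition of $q_m$ for all real $\theta\geq-1/2$ and all $m\in\{0,\ldots,n\}$, whether or not they arise from an urn. Our main result is the following.

\begin{thm}\label{main}
Let $n\geq2$, $\theta>-1/2$ and $m\in\{0,\ldots,n-1\}$. Set
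$$p=\frac{2+\theta}{3},\qquad c=\frac{1+2\theta}{15(1+\theta)},\qquad \xi=m+\frac12-np+c.$$
\begin{itemize}
\item[$i)$] If $m\leq(n-1)p$ and $m\leq n-2$, then $q_m>q_{m+1}$.
\item[$ii)$] If $m+\frac12\geq np$, or if $m=n-1$, then $q_m<q_{m+1}$.
\item[$iii)$] If $\theta<1$ and $|\xi|\geq3/(n-m)$, then $q_{m+1}-q_m$ has the sign of $\xi$.
\end{itemize}
\end{thm}

For $\theta\geq1$, parts $i)$ and $ii)$ cover every $m$, and the only minimizer is $n-1$. For $\theta<1$, they cover every $m$ outside the interval
$$G=\,](n-1)p,\ np-1/2[,$$
whose length is $(1+2\theta)/6<1/2$. Thus at most one comparison remains, and $iii)$ settles it unless $|\xi|<3/(n-m)$. For $\theta=0$ there is no integer in $G$, and we recover Theorem \ref{old}. Two consequences follow. The first allows samples without replacement of any size $2\leq n<N$.

\begin{cor}\label{urn}
Let $n\geq2$, $s\geq-1$ and $|s|n<N$. Then $P(X\leq E(X))$ is strictly decreasing over the admissible $K\leq(2N+sn)/3$ and strictly increasing over the admissible $K\geq(2N+sn)/3$.
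\end{cor}

\begin{cor}\label{min}
Let $n\geq2$ and $-1/2<\theta<1$, and minimize $q_m$ over $\{0,\ldots,n\}$.
\begin{itemize}
\item[$a)$] Every minimizer equals $\nint{np}$ or $\nint{np}-1$. If $G$ contains no integer, the only minimizer is $\nint{np}$.
\item[$b)$] If the distance of $np-c-\frac12$ from the integers is at least $9/(n(1-\theta))$, the only minimizer is $\nint{np-c}$.
\item[$c)$] In sampling without replacement from $N=kn$ balls, where $k\geq3$ is an integer, the only minimizer is
$$\Big[\!\!\Big[\frac{(2k-1)n}{3k}-\frac{k-2}{15(k-1)}\Big]\!\!\Big]$$
provided $n\geq270k^2$. If $k\in\{3,4,5,8\}$, it is $\nint{(2k-1)n/(3k)}$ for each $n\geq2$.
\end{itemize}
\end{cor}

Both alternatives in $a)$ occur. For $k=7$ and $n\equiv17\pmod{21}$, the fractional part of $np$ is $\frac12+\frac1{42}$, while $c=\frac1{18}$. Hence the minimizer is $\nint{np}-1$ for all large such $n$. For $\theta=0$, the value $c=1/15$ already appears in the asymptotic analysis of Janson (2021, Section 6), where it is too small to change the minimizer.

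We start from a discrete analogue of the integral criterion of Barabesi, Pratelli and Rigo (2023, Lemma 1), which is related to the method of Rigollet and Tong (2011). The integral becomes a sum whose number of terms need not be an integer, so that termwise estimates are not available. We sum by parts, much as in Stein's method for the P\'olya urn (Goldstein and Reinert, 2013), and express the resulting sums through two moments of a random variable on $[0,1]$.

\section{Notations and Preliminaries}

We write $(x)_k=x(x+1)\cdots(x+k-1)$ and $\Delta f(i)=f(i+1)-f(i)$. For a polynomial $f$ and a real number $M$, let
$$\sum_{i<M}f(i)=F(M)-F(0),$$
where $F$ is a polynomial with $\Delta F=f$. This classical extension of the sum over $i=0,\ldots,M-1$ is discussed by M\"uller and Schleicher (2011). If $M$ and the coefficients of $f$ are polynomials in a parameter, so is the sum. Hence an identity between such sums holds for all real values of the parameter once it holds for all large integers. This justifies the shifts of index and the summations by parts made below.

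In this section $n\geq2$, $0\leq m\leq n-1$, $\theta\geq-1/2$ and $\theta\neq0$. Let
$$(\rho,\delta)=(1/\theta,\,0)\ \text{ if }\theta>0,\qquad(\rho,\delta)=(-1/\theta-1,\,1)\ \text{ if }\theta<0.$$
Thus $\rho>1$ if and only if $-1/2<\theta<1$. We also set
\begin{gather*}
a=m,\qquad b=n-m-1,\qquad\alpha=\rho(a+1),\qquad\beta=\rho b+\delta,\\
\gamma=\rho b-\delta a,\qquad \nu=\rho-2,\qquad h=\rho+2-3\delta,\\
d=(\rho-1+3\delta)a-(2\rho+1)b=(\rho-1)(a+b)-3\gamma,\\
w_j(i)=(\alpha+1-i)_{a-j}\,(\beta+j+i)_{b-j}\qquad(0\leq j\leq\min(a,b)).
\end{gather*}
Since $p=(2\rho+1)/(3(\rho+\delta))$, we have
\begin{equation}\label{dict}
m-(n-1)p=\frac{d}{3(\rho+\delta)},\qquad p-\frac12=\frac{h}{6(\rho+\delta)}.
\end{equation}
In particular, $m\leq(n-1)p$ means $d\leq0$, and $m+\frac12\geq np$ means $d\geq h/2$.

\begin{lem}\label{diff}
We have $q_m-q_{m+1}=CD$, where
$$C=\frac{n!}{a!\,b!\,(\rho n+\delta)_n}>0,\qquad D=\sum_{i<\rho}(\rho-i)\Delta w_0(i).$$
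\end{lem}

\begin{proof}
Let $L=n/\theta$ and $F(x)=\sum_{k=0}^m\binom nk(x)_k(L-x)_{n-k}/(L)_n$. Then $q_m=F(a/\theta)$ and $q_{m+1}=F((a+1)/\theta)+t$, where
$$t=\binom n{a+1}\frac{((a+1)/\theta)_{a+1}(b/\theta)_b}{(L)_n}=C(\rho+\delta)w_0(0).$$
For $\theta<0$ we use, here and below, the rule $(-x)_k=(-1)^k(x-k+1)_k$. The identity
$$(x)_k(y)_{n-k}-(x+1)_k(y-1)_{n-k}=(n-k)(x+1)_k(y)_{n-k-1}-k(x+1)_{k-1}(y)_{n-k}$$
gives a telescoping sum, whence
$$F(x)-F(x+1)=\frac{n!}{a!\,b!}\,\frac{(x+1)_a(L-x)_b}{(L)_n}.$$
Put $\Phi(i)=F(\alpha-i)$ if $\delta=0$, and $\Phi(i)=F(i-\alpha-a)$ if $\delta=1$. In both cases
$$\Phi(i)-\Phi(i-1)=Cw_0(i),\qquad q_m=\Phi(\rho),\qquad q_{m+1}=\Phi(-\delta)+t=\Phi(0)+C\rho w_0(0).$$
Therefore $q_m-q_{m+1}=C\sum_{i<\rho}(w_0(i+1)-w_0(0))=CD$.
\end{proof}

For a polynomial $f(i)=\sum_jf_j\,(i+1)_j$, let $\hat f(y)=\sum_jf_jy^j$. Vandermonde's identity shows that
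\begin{equation}\label{hat}
f(i)=(i+1)_k(x+k+1+i)_r\quad\Longrightarrow\quad\hat f(y)=y^kA_{r,x}(y),
\end{equation}
where $A_{r,x}(y)=\sum_{j=0}^ru_jy^j$ and $u_j=\binom rj(x)_{r-j}$. For $x>0$ these coefficients are positive, and
\begin{equation}\label{ratio}
(j+1)(x+r-1-j)u_{j+1}=(r-j)u_j.
\end{equation}

\begin{lem}\label{mix}
Let $M>0$ and $l=M-1-i$. Let $f,g$ be non-zero polynomials such that $\hat f,\hat g$ have non-negative coefficients. Then $\sum_{i<M}f(i)g(l)>0$. Moreover, let $T$ have a density on $[0,1]$ proportional to
$$W(x)=\sum_{j,k}f_jg_k(M)_{j+k+1}x^j(1-x)^k=\frac1{\Gamma(M)}\int_0^\infty y^Me^{-y}\hat f(xy)\hat g((1-x)y)\,dy,$$
and put $\langle\psi\rangle=\sum_{i<M}\psi(i)f(i)g(l)\big/\sum_{i<M}f(i)g(l)$. Then
$$\langle i\rangle=(M-1)E(T),\qquad\langle il\rangle=(M-1)(M-2)E(T(1-T)).$$
\end{lem}

\begin{proof}
For $r,t\in\{0,1\}$ we have
$$\sum_{i<M}i^rl^t(i+1)_j(l+1)_k=(M-r-t)_{r+t}(M)_{j+k+1}\int_0^1x^{j+r}(1-x)^{k+t}\,dx.$$
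Indeed, both sides are polynomials in $M$, and for integer $M$ this is the convolution formula $\sum_i\binom{i+j}{j+r}\binom{l+k}{k+t}=\binom{M+j+k}{j+k+r+t+1}$. It remains to multiply by $f_jg_k$ and to add.
\end{proof}

We say that $T$ and $\langle\cdot\rangle$ are \emph{associated} with $(M,\hat f,\hat g)$. The law of $T$ is a mixture of the beta laws with parameters $(j+1,k+1)$ for which $f_jg_k>0$.

If $\rho>1$ and $a,b\geq2$, the relevant triple is
\begin{equation}\label{triple}
\big(\rho-1,\ yA_{b-2,\beta}(y),\ yA_{a-2,\rho a+1}(y)\big).
\end{equation}
By \eqref{hat}, it corresponds to $f(i)g(l)=(i+1)(l+1)w_2(i)$ with $l=\nu-i$. For the associated $T$, put $\mu=E(T)$ and $\tau=E(T(1-T))$. With $z=l+2=\rho-i$, define
\begin{align*}
Z&=\langle z\rangle=\rho-\nu\mu,\qquad\qquad Y=\langle zi\rangle=\nu(2\mu+(\nu-1)\tau),\\
V&=(a+b-2)Y+(2(1-\delta)a+b+\rho-1-\delta)Z,\\
S&=\rho a((\rho+1)b+\delta+\nu\mu)+(b+\delta+\delta a)Z+Y.
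\end{align*}

\begin{lem}\label{red}
If $a=0$ then $D>0$, and if $b=0$ then $D<0$. If $a,b\geq1$, then $D$ has the sign of
\begin{equation}\label{first}
\gamma-(\rho-1)(a+b)\mu_1
\end{equation}
for some $\mu_1\in\,]0,b/(b+2)]$, with $\mu_1<b/(b+2)$ if $a\geq2$. If $\rho>1$ and $a,b\geq2$, then $D$ has the sign of
\begin{equation}\label{second}
\gamma V-dS.
\end{equation}
If $\rho>1$, $a\geq2$ and $b=1$, then $D$ has the sign of
\begin{equation}\label{third}
\gamma(a-1)Z_0-d(\rho a+Z_0),
\end{equation}
where $Z_0=\rho-\nu\mu_0$ for some $\mu_0\in\,]0,1/2]$.
\end{lem}

\begin{proof}
First take $M=\rho$, so that $\rho-i=l+1$. If $a=0$ then $\Delta w_0=b(\beta+1+i)_{b-1}$, and if $b=0$ then $\Delta w_0=-a(\rho a+2+l)_{a-1}$. In these cases the claim follows from \eqref{hat} and Lemma \ref{mix}. For $a,b\geq1$ we have
$$\Delta w_0=(b(\alpha-i)-a(\beta+i))w_1=(\gamma-(a+b)i)w_1.$$
Hence $D=\gamma I-(a+b)J$, where
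$$I=\sum_{i<\rho}(\rho-i)w_1(i),\qquad J=\sum_{i<\rho}i(\rho-i)w_1(i).$$
Lemma \ref{mix}, applied to $(\rho,A_{b-1,\beta},yA_{a-1,\rho a})$, gives $I>0$ and $J=(\rho-1)\mu_1I$. Here $\mu_1$ is an average, with positive weights, of the numbers $(j+1)/(j+k+2)$ for $0\leq j\leq b-1$ and $1\leq k\leq a$. This proves the claim on \eqref{first}.

Now let $\rho>1$, $M=\rho-1$, $l=\nu-i$ and $z=l+2$. The polynomial $H(i)=(i+1)(l+1)z$ vanishes at $-1$ and $\rho-1$, and satisfies
$$H(i)-H(i-1)=(\rho-i)(\rho-1-3i).$$
Summation by parts gives $(\rho-1)I-3J=-\sum_{i<M}H(i)\Delta w_1(i)$, while a shift of index gives $J=\sum_{i<M}(i+1)(l+1)w_1(i+1)$. Since $(\rho-1)D=\gamma((\rho-1)I-3J)-dJ$, we obtain
\begin{equation}\label{parts}
(\rho-1)D=\sum_{i<M}(i+1)(l+1)\big[-\gamma z\Delta w_1(i)-d\,w_1(i+1)\big].
\end{equation}
For $a,b\geq2$ we have
\begin{align*}
w_1(i+1)&=(\rho a+z)(\beta+b+i)\,w_2(i)\\
&=\big[\gamma z+\rho a(\beta+b+i)+z(b+\delta+\delta a+i)\big]w_2(i),\\
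-\Delta w_1(i)&=\big[(a-1)(\beta+1+i)-(b-1)(\alpha-i)\big]w_2(i)\\
&=\big[d+2(1-\delta)a+b+\rho-1-\delta+(a+b-2)i\big]w_2(i).
\end{align*}
The terms $\gamma dz$ cancel in \eqref{parts}, and Lemma \ref{mix} yields \eqref{second}.

For $b=1$ and $a\geq2$, put $\tilde w=(\rho a+3+l)_{a-2}$. Then $w_1(i+1)=(\rho a+z)\tilde w$ and $-\Delta w_1=(a-1)\tilde w$. Thus \eqref{third} follows from Lemma \ref{mix} applied to $(\rho-1,y,yA_{a-2,\rho a+1})$. The associated mean $\mu_0$ is an average of the numbers $2/(k+3)$ with $k\geq1$.
\end{proof}

\begin{lem}\label{bounds}
Let $\rho>1$ and $a,b\geq2$. If $\rho\geq2$, then
$$0<Z\leq\rho,\qquad0\leq Y\leq\rho^2/4,\qquad Y+2Z\leq(\rho+2)^2/4.$$
If $\rho<2$, then
$$0<Z\leq2,\qquad-2\leq Y\leq0,\qquad0<Y+Z\leq\rho+1/2.$$
In both cases
\begin{equation}\label{S}
S>\rho a((\rho+1)b+\delta+\nu\mu)>0.
\end{equation}
Finally, if $\rho<2$, $\delta=1$ and $a\geq b$, then $Y\geq\nu Z/2$.
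\end{lem}

\begin{proof}
Note that $0<\tau\leq\mu<1$, $\tau\leq1/4$ and $\nu>-1$. This gives the bounds on $Z$, the sign of $Y$, and $Y\geq-2$. For $\nu\geq0$, the other bounds follow from
$$Y=E\big((\rho-\nu T)\nu T\big)-\nu\tau,\qquad Y+2Z=E\big((\rho-\nu T)(2+\nu T)\big)-\nu\tau.$$
For $\nu<0$, they follow from $Y+Z=\rho+\nu\mu+\nu(\nu-1)\tau$. Since $Z$ and $Y+Z$ are positive, \eqref{S} holds.

For the last claim we absorb the factor $z$ into $g$. By \eqref{hat} and Lemma \ref{mix}, $Y/Z=\nu E(T')$, where $T'$ is associated with $(\rho-1,yA_{b-2,\rho b+1},y^2A_{a-2,\rho a})$. Let $f_j$ and $g_j$ be the coefficients of these two polynomials. For $2\leq j\leq b-2$, formula \eqref{ratio} and the inequality $(b-1-j)/b\leq(a-j)/a$ give
$$\frac{f_{j+1}}{f_j}=\frac{b-1-j}{j(\rho b+b-1-j)}\leq\frac{a-j}{(j-1)(\rho a+a-1-j)}=\frac{g_{j+1}}{g_j}.$$
If $j<k$ and $f_kg_j\neq0$, then $2\leq j<k\leq b-1$. Hence $f_jg_k\geq f_kg_j$ whenever $j<k$. Pairing the terms $(j,k)$ and $(k,j)$ in $W$, we get $W(x)\geq W(1-x)$ for $x\leq1/2$. Therefore $E(T')\leq1/2$, and the claim follows because $\nu<0$.
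\end{proof}

\begin{lem}\label{mom}
If $\rho>1$ and $a\geq b\geq3$, then
$$\Big|\mu-\frac12\Big|\leq\frac9{8b},\qquad\Big|\tau-\frac15\Big|\leq\frac9{50b}.$$
\end{lem}

\begin{proof}
Let $A=A_{r,x}$ with $x\geq1$ and $r\geq1$. By \eqref{ratio}, we have $0\leq A''\leq A'$ on $[0,\infty[$ and $rA=(x+r-1)A'+y(A'-A'')$. Thus
$$\frac r{x+r-1+y}\leq\frac{A'(y)}{A(y)}\leq\frac r{x+r-1}.$$
It follows that both $A=A_{b-2,\beta}$ and $A=A_{a-2,\rho a+1}$ satisfy
\begin{equation}\label{logder}
0\leq\frac1{\rho+1}-\frac{A'(y)}{A(y)}\leq\frac{2\rho+2+y}{(\rho+1)^2b}\qquad(y\geq0).
\end{equation}
By \eqref{triple}, the density of $T$ is proportional to $x(1-x)\omega(x)$, where
$$\omega(x)=\int_0^\infty y^{\rho+1}e^{-y}Q(x,y)\,dy,\qquad Q(x,y)=A_{b-2,\beta}(xy)A_{a-2,\rho a+1}((1-x)y).$$
Inequality \eqref{logder} shows that $|\partial_x\log Q|\leq y(2\rho+2+y)/((\rho+1)^2b)$, and that $e^{-y/(\rho+1)}Q(x,y)$ is non-increasing in $y$. Hence the law with density proportional to $y^{\rho+1}e^{-y}Q(x,y)$ is stochastically smaller than the gamma law with shape $\rho+2$ and rate $\rho/(\rho+1)$. The first two moments of the latter give
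$$\Big|\frac{\omega'(x)}{\omega(x)}\Big|\leq\frac1b\Big(\frac{2(\rho+2)}\rho+\frac{(\rho+2)(\rho+3)}{\rho^2}\Big)\leq\frac{18}b.$$
The derivatives of $x^2(1-x)^2\omega$ and $x^2(1-x)^2(1-2x)\omega$ have zero integral on $[0,1]$, so that
$$4\mu-2=E\Big(T(1-T)\frac{\omega'(T)}{\omega(T)}\Big),\qquad10\tau-2=E\Big(T(1-T)(1-2T)\frac{\omega'(T)}{\omega(T)}\Big).$$
We conclude by using $x(1-x)\leq1/4$ and $x(1-x)|1-2x|\leq1/10$.
\end{proof}

\section{Proof of the Chv\'atal-Janson theorem for urns}

We first prove parts $i)$ and $ii)$ of Theorem \ref{main} for the values of $\theta$ which require little work. We then prove the three parts for the remaining values, and deduce the corollaries.

\subsection*{The cases $\theta=0$ and $\theta\geq1$}
Let $\theta=0$, $a=m$, $b=n-m-1$ and $\varphi_j(v)=(a+1-v)^{a-j}(b+v)^{b-j}$. The derivative of $x\mapsto P(B(n,x)\leq m)$ is $-n!\,x^a(1-x)^b/(a!\,b!)$. Hence $q_m-q_{m+1}$ is a positive multiple of
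$$D_0=\int_0^1\varphi_0(v)\,dv-\varphi_0(0)=\int_0^1(1-v)\varphi_0'(v)\,dv,$$
which is the criterion of Barabesi, Pratelli and Rigo (2023). Clearly $D_0>0$ if $a=0$, and $D_0<0$ if $b=0$. Otherwise $\varphi_0'=(b(1-3v)-(a-2b)v)\varphi_1$. Since $(1-v)(1-3v)$ is the derivative of $v(1-v)^2$, an integration by parts gives $D_0=\int_0^1v(1-v)\varphi_2(v)R(v)\,dv$, where
$$R(v)=b(1-v)(1+(a+b-2)v)-(a-2b)\big(a(b+v)+v(1-v)\big).$$
If $a\leq2b$, that is $m\leq2(n-1)/3$, then $R>0$ on $]0,1[$. If $a\geq2b+1$, then $R\leq b(a+b+2)/4-ab<0$. This proves $i)$ and $ii)$ for $\theta=0$.

For $\theta\neq0$, Lemma \ref{red} settles the cases $a=0$ and $b=0$. If $\theta\geq1$ and $a,b\geq1$, then \eqref{first} is at least $\rho b>0$, as required. In the proofs of $i)$ and $ii)$ we may therefore assume $\rho>1$ and $a,b\geq1$.

\subsection*{Proof of $i)$}
Here $d\leq0$, so that $\gamma>0$, and we have to show that $D>0$. If $a=1$, then \eqref{first} is positive because $\gamma\geq(\rho-1)b$ and $(b+1)\mu_1<b$. If $b=1$ and $a\geq2$, then $\mu_1<1/3$ and \eqref{first} exceeds $-d/3\geq0$.

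Let $a,b\geq2$. By \eqref{second} and \eqref{S}, we have $D>0$ whenever $V>0$. Since
\begin{equation}\label{V}
V=(a-1)(Y+2(1-\delta)Z)+(b-1)(Y+Z)+hZ,
\end{equation}
Lemma \ref{bounds} gives $V>0$ if $\delta=0$ or $\rho\geq2$. Now let $\delta=1$ and $\rho<2$. If $a\geq b$, the last claim of Lemma \ref{bounds} gives
$$\frac VZ\geq b+\frac{\nu(a+b)}2=\frac{\rho b-(2-\rho)a}2>\frac\gamma2>0.$$
If $a<b$, then $-d=\gamma+(\rho+1)(b-a)>\gamma$. Moreover, $V>-2a$ by \eqref{V} and $S>2a$ by \eqref{S}. Hence $\gamma V-dS>\gamma(V+S)>0$.

\subsection*{Proof of $ii)$}
Here $d\geq h/2>0$, and we have to show that $D<0$. Note that $a>b$, and that $a>2b$ if $\delta=0$. In view of \eqref{first}, we may assume $\gamma>0$.

First let $b=1$. If $\rho\leq2$, then $\gamma>0$ forces $\delta=0$. Thus $\gamma=\rho$ and $Z_0\leq(\rho+2)/2\leq d$, so that \eqref{third} is negative. If $\rho>2$, then $0<Z_0\leq\rho$, and it suffices to check that $\gamma(a-1)<d(a+1)$. For $\delta=0$ we have $a\geq3$ and
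$$\gamma(a-1)=d+a+\rho+1<d+a(1+\rho/2)\leq d(a+1).$$
For $\delta=1$ we have $\gamma=\rho-2<2d$ if $a=2$, while $\gamma<\rho<\rho(a-2)+2a-1=d$ if $a\geq3$.

Now let $b\geq2$. The definitions give
\begin{equation}\label{gamma}
(\rho+2)\gamma=h(\rho+\delta)b-\delta d,
\end{equation}
whence $(\rho+2)\gamma\leq2d(\rho+\delta)b$. By \eqref{second} and \eqref{S}, it is enough to prove that
\begin{equation}\label{goal}
2V\leq\rho(\rho+2)a\ \text{ if }\delta=1,\qquad2V\leq(\rho+2)\Big(\rho+1+\frac{\nu\mu}b\Big)a\ \text{ if }\delta=0.
\end{equation}
We deduce \eqref{goal} from Lemma \ref{bounds} in four cases.

If $\delta=1$ and $\rho\geq2$, then
$$2V\leq\frac\rho2\big[\rho(a+b-2)+4(b+\rho-2)\big]=\rho(\rho+2)a-\frac\rho2\big[(\rho+4)(a-b)-2\rho+8\big].$$
The last bracket is positive, since $(\rho+2)(a-b)=d+(\rho-1)b>2(\rho-1)$.

If $\delta=1$ and $\rho<2$, then $Y\leq0$ and
$$2V\leq2b(Y+Z)\leq(2\rho+1)b\leq\rho(\rho+2)a.$$

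For $\delta=0$, put $U=Y+2Z=2\rho+\nu(\nu-1)\tau$, so that
$$V=(a+b-2)U+(\rho+3-b)Z=aU+(b-2)(Y+Z)+(\rho+1)Z.$$
If $\rho\geq2$, the first expression gives $V\leq(a+b+2)(\rho+2)^2/4$. Thus \eqref{goal} follows from $(\rho+2)(b+2)\leq\rho a$, which holds because $b\geq2$ and
$$\rho a=d+(2\rho+1)b+a\geq(2\rho+3)b+\rho/2+2.$$

If $\delta=0$ and $\rho<2$, then $(\rho-1)a=d+(2\rho+1)b>3b+1$. Hence the second expression gives $V\leq aU+5b/2+1\leq a(U+\rho-1)$. Moreover,
$$(\rho+2)\Big(\rho+1+\frac{\nu\mu}b\Big)-2(U+\rho-1)\geq\rho^2-3\rho+4-(2-\rho)\Big[\frac{\rho+2}2\mu+2(3-\rho)\tau\Big].$$
For each $x\in[0,1]$, the quantity $\frac{\rho+2}2x+2(3-\rho)x(1-x)$ is affine in $\rho$. It is at most $121/64$ for $\rho=1$ and at most $2$ for $\rho=2$. The bracket is therefore at most $2$, and the right-hand side is at least $\rho^2-\rho>0$. This completes the proof of \eqref{goal}.

\subsection*{Proof of $iii)$}
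We have $0<c<p-\frac12<\frac12$. Hence, by $i)$ and $ii)$, the difference $q_{m+1}-q_m$ has the sign of $\xi$ for every $m\notin G$. Let $m\in G$. Then $\theta\neq0$, $\rho>1$, $0<d<h/2$ and $a>b$. By \eqref{dict},
$$\xi=\frac d{3(\rho+\delta)}-\kappa,\qquad\text{where }\ \kappa=p-\frac12-c=\frac{h(3\rho+5-7\delta)}{30\rho(\rho+1)}.$$
Both $d/(3(\rho+\delta))$ and $\kappa$ lie in $]0,1/2[$, so the assumption $|\xi|\geq3/(b+1)$ forces $b\geq6$. By \eqref{second}, it suffices to prove that
\begin{equation}\label{last}
\Big|\frac{\gamma V}{3(\rho+\delta)S}-\kappa\Big|<\frac3{b+1}.
\end{equation}

Put $\Lambda=\rho(\rho+1)a$. The quantity $V$ is affine in $(\mu,\tau)$, and its value at $(\frac12,\frac15)$ is
$$V_*+\frac{(\rho+2)(\rho+3-5\delta-d)}{10},\qquad\text{where }\ V_*=\frac{(\rho+2)(3\rho+5-7\delta)a}{10}.$$
The second summand has modulus at most $(\rho+2)(\rho+3)/10\leq3\Lambda/(5b)$. The coefficients of $\mu$ and $\tau$ in $V$ satisfy, respectively,
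$$|\nu(2\delta a+b+\delta-3-\rho)|\leq\rho\max(3a,\rho)\leq\tfrac32\Lambda,\qquad|(a+b-2)\nu(\nu-1)|\leq2\Lambda.$$
Thus Lemma \ref{mom} yields
$$|V-V_*|\leq\Big(\frac35+\frac{27}{16}+\frac9{25}\Big)\frac\Lambda b<\frac{27\Lambda}{10b}.$$
Next, we have $-1\leq\delta+\nu\mu\leq\rho$ and $b+\delta+\delta a\leq2a$. Lemma \ref{bounds} then gives
$$-\frac\Lambda2\leq S-\Lambda b\leq\rho^2a+2(\rho+1)a+\frac{\rho^2}4\leq3\Lambda.$$
By \eqref{gamma}, the ratio $\lambda=(\rho+2)\gamma/(h(\rho+\delta)b)$ lies in $[1-1/(4b),1]$. Consequently $\eta=\lambda\Lambda b/S$ satisfies
$$\frac{b-1/4}{b+3}\leq\eta\leq\frac b{b-1/2},$$
whence $\eta\leq12/11$ and $|\eta-1|\leq13/(4(b+3))$. Finally,
$$\frac{\gamma V}{3(\rho+\delta)S}=\eta\,\frac{hV}{3(\rho+2)\Lambda},\qquad\kappa=\frac{hV_*}{3(\rho+2)\Lambda}.$$
Since $h\leq\rho+2$, $\kappa<1/2$ and $b\geq6$, the left-hand side of \eqref{last} is at most
$$\frac{12}{11}\cdot\frac9{10b}+\frac{13}{8(b+3)}<\Big(\frac76+\frac{13}8\Big)\frac1{b+1}<\frac3{b+1}.$$
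This completes the proof of Theorem \ref{main}.\qed

\subsection*{Proof of Corollary \ref{urn}}
Let $\theta=sn/N$ and $m=nK/N$, and note that $Np=(2N+sn)/3$. For $-1/2\leq\theta<1$, it suffices to show that $q_m>q_{m+1}$ if $m+1\leq np$, and that $q_m<q_{m+1}$ if $m\geq np$. For $\theta>-1/2$ this is contained in Theorem \ref{main}. For $\theta=-1/2$ we have $\rho=\delta=1$ and $p=1/2$, and Lemma \ref{red} shows that $q_m-q_{m+1}$ has the sign of $b-a=n-2m-1$.

There remains the case $s=-1$ and $n>N/2$. The number of non-white balls left in the urn is $X'=X+N-K-n$. It is hypergeometric, with $K$ and $n$ replaced by $N-K$ and $N-n$, and the events $\{X\leq E(X)\}$ and $\{X'\leq E(X')\}$ coincide. The map $K\mapsto N-K$ sends $(2N-n)/3$ to $(2N-(N-n))/3$. Hence the claim follows from the previous case if $N-n\geq2$. If $N-n=1$, only $0$ and $N$ are admissible and there is nothing to prove.\qed

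\subsection*{Proof of Corollary \ref{min}}
Part $ii)$ of Theorem \ref{main} applies to each $m\geq\nint{np}$, and part $i)$ to each $m\leq\nint{np}-2$. Part $i)$ also applies to $m=\nint{np}-1$, unless this integer lies in $G$. This proves $a)$.

If $m\in G$, then $n-m>n(1-\theta)/3$. Under the assumption of $b)$, the difference $q_{m+1}-q_m$ therefore has the sign of $\xi$ both for $m\in G$ and for $m\notin G$. This proves $b)$.

For $c)$, let $\theta=-1/k$, so that $p=(2k-1)/(3k)$ and $c=(k-2)/(15(k-1))$. Then
$$30k\Big(np-c-\frac12\Big)=10n(2k-1)-17k+2+\frac2{k-1}.$$
This number is not an integer for $k\geq4$, and it is not a multiple of $5$ for $k=3$. Hence $np-c-\frac12$ is at distance at least $1/(30k(k-1))$ from the integers, and $b)$ applies when $n\geq270k^2$. For $k=3,4,5,8$ we have $p=\frac59,\frac7{12},\frac35,\frac58$, respectively. In each case the length of $G$ is at most the reciprocal of the denominator of $p$. Since $G$ is open with left endpoint $(n-1)p$, it contains no integer, and $a)$ applies.\qed

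\end{document}
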